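\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\Var}{Var}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\title{Optimal Control with Randomly Arriving Control Opportunities:\\
A Square-Root Law for Concave Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
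We study the cost of solving, by simulation, control problems in which decisions can only be taken at randomly arriving times.
At each opportunity the agent chooses a point of $[0,1]^d$, and the reward is a bounded concave function of all her decisions.
The arrivals and the other sources of risk are not affected by the decisions and can be simulated given their past; their dimension, memory and mutual dependence are arbitrary.
For $n$ opportunities, classical scenario trees have size exponential in $n$.
We prove that, if more than $n$ opportunities arrive with probability at most $\varepsilon/2$, then $O(\sqrt{nd}\,\log(nd/\varepsilon))$ steps of an entropy-regularized policy improvement procedure deliver an $\varepsilon$-optimal policy.
The total work, including all nested simulation, is $\exp(O(\sqrt{nd}\,\log^2(nd/\varepsilon)))$.
We also prove that the square root is necessary in the worst case over history-dependent rewards, when $d\le n$ and $\varepsilon$ is of order $1/(nd)$ or smaller.
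In particular, for Poisson arrivals of rate $\lambda$ on $[0,T]$, $d\le\lambda T$ and accuracy $(d\lambda T)^{-a}$ with fixed $a>1$, the worst-case cost is $\exp((d\lambda T)^{1/2+o(1)})$.
\end{abstract}

\noindent\textit{Keywords}: random control opportunities; policy improvement; multistage stochastic programming; nested simulation; martingale duality; log-concavity.

\section{Introduction}
Sequential optimization under uncertainty goes back to Dantzig (\cite{D55}) and Bellman (\cite{B57}), and is now a basic tool in finance, insurance, energy and inventory management.
In markets with frictions, the agent often cannot choose when to act: she trades when a counterparty appears, or revises a project when information is released; see, e.g., \cite{RZ02,PT08}.

Dekker, Laeven, Schoenmakers and Vellekoop (\cite{DLSV23}) developed a simulation-based theory for \emph{stopping} problems of this kind.
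They index the problem by the successive opportunities, and extend policy improvement (\cite{KS06}) and martingale duality to the resulting integer-time problem.
Their setting admits high-dimensional states and general dependence between arrivals and rewards.
They single out \emph{control} problems with random opportunities as the next target.

The main obstacle is the depth of the nested simulation.
Every improvement step simulates the previous policy and thus adds one level of nesting, and the guarantee in \cite{KS06} requires as many steps as there are decision dates.
The same obstacle is well known in multistage stochastic programming.
Even for convex problems, the general bounds on the number of scenarios are exponential in the number of stages (\cite{SN05,S06,LZ21}), and this is commonly regarded as inherent when the noise is dependent across stages.

This paper shows that, for concave rewards, the exponent is the \emph{square root} of the number of scalar decisions, up to logarithmic factors.
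Suppose that the agent chooses a point of $[0,1]^d$ at each opportunity, that the reward lies in $[0,1]$, and that the decisions do not affect the law of the underlying process.
If more than $n$ opportunities arrive with probability at most $\varepsilon/2$, we construct an $\varepsilon$-optimal policy with work
\[
\exp\big(O(\sqrt{nd}\,\log^2(nd/\varepsilon))\big);
\]
see Theorem~\ref{thm:upper}.
For polynomially small $\varepsilon$, this is subexponential in $n$ as long as $d\le n^{1-\delta}$ for some $\delta>0$.
The reward may depend on the whole history of states and decisions.
No smoothness, mixing, transition densities or basis functions are needed.
Conversely, Theorem~\ref{thm:lower} shows that, for $d\le n$ and every arrival process that produces $n$ opportunities with probability at least $1/2$, some rewards of this class require $\exp(\Omega(\sqrt{nd}/\log(nd)))$ evaluations to reach an accuracy of order $1/(nd)$.
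Deterministic dates are a special case, so both results also apply to ordinary multistage convex stochastic programs on a cube.

Our procedure rewards the agent for randomizing, and slowly lowers the weight (the ``temperature'') of this reward.
One improvement step is made per temperature.
The analysis rests on two estimates, which hold at every history simultaneously.
First, a policy whose loss is a small constant, in units of the temperature, remains so when the temperature falls by a fraction of order $1/\sqrt{nd}$.
Second, one improvement step squares this loss, \emph{without any factor that depends on the horizon}.
The reason is that the local losses of the new policy are bounded by the conditional variances of a bounded supermartingale.

Several ingredients are known.
The cooling rate and the log-concavity argument behind it come from simulated annealing for \emph{deterministic} convex problems, due to Lov\'asz and Vempala (\cite{LV06}) and Kalai and Vempala (\cite{KV06}); see \cite{AH16} for the link with interior-point methods.
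We show that this argument survives conditional expectations between successive decisions.
Entropy-regularized dynamic programming and policy iteration are standard (\cite{ZBD10,HZAL18}), and decreasing temperatures are studied in \cite{SSZ24}.
The view of policy iteration as Newton's method is classical (\cite{PB79}), and \cite{CCCWC22} prove local quadratic convergence of the regularized version on finite state spaces, with constants that depend on the effective horizon.
Our dual bound is an information relaxation in the sense of \cite{R07,BSS10}.
The lower bound is inspired by the processes of Hoover and Keisler (\cite{HK84}) that only deeply nested conditional expectations can distinguish, and by the soundness argument for the sum-check protocol (\cite{LFKN92}).

Earlier ways of avoiding exponential dependence on the horizon restrict either the model or the accuracy.
The bounds for stochastic dual dynamic programming in \cite{L22} assume stagewise independence.
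The multilevel method of \cite{BJKK23} for discounted problems is polynomial in $1/\varepsilon$, with constants that blow up as the discount factor tends to one.
For general Markov decision processes, simulation requires work exponential in the horizon (\cite{KMN02}).
Closest to our work are three papers that also use only a conditional simulator.
Goldberg and Chen (\cite{GC18}) solve optimal stopping in time polynomial in the horizon for fixed $\varepsilon$.
Cetin, Chen and Goldberg (\cite{CCG25}) obtain loss $\varepsilon n$ for sparse packing problems at a cost per decision of $\mathrm{poly}(1/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$, and Zhang and Jaillet (\cite{ZJ25}) develop a related gradient method for convex multistage programs.
For nonsmooth problems, these bounds are exponential in a power of $1/\varepsilon$.
To our knowledge, Theorem~\ref{thm:upper} is the first bound for general concave rewards and general dependence that is subexponential in the horizon and, at the same time, quasi-polynomial in $1/\varepsilon$.
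It is a statement about growth rates: our constants are large, and we do not propose the algorithm for practical use in its present form.

We proceed as follows.
Section~\ref{sec:problem} defines the problem and states the main results.
Section~\ref{sec:PI} analyzes regularized policy improvement, and Section~\ref{sec:algs} turns it into a simulation algorithm with a dual bound.
Section~\ref{sec:lower} constructs the worst-case problems.
Section~\ref{sec:appl} treats unbounded rewards, constraints and examples, and Section~\ref{sec:con} concludes.
The longer proofs are collected in the Appendix.

\section{Optimal Control on Random Times}\label{sec:problem}
Let $(\Omega,\mathcal F,\mathbb F,\PP)$ be a filtered probability space.
As in \cite{DLSV23}, the opportunities are $\mathbb F$-stopping times with
\begin{equation}\label{eq:tau}
0=\tau_0<\tau_1<\tau_2<\cdots<\infty,\qquad \tau_i\to\infty\quad\text{a.s.},
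\end{equation}
and we put $\mathcal G_i:=\mathcal F_{\tau_i}$.
For a horizon $T>0$, the number of opportunities is $\nu:=\#\{i\ge1:\tau_i\le T\}$.
Throughout, $C$ denotes an absolute constant whose value may change, and $\log$ is the natural logarithm.

\subsection{Problem definition}
A \emph{control} is a sequence $u=(u_i)_{i\ge1}$, where $u_i$ is $\mathcal G_i$-measurable with values in $[0,1]^d$.
It earns a reward $Z(u)$, and the value of the problem is
\begin{equation}\label{eq:problem}
Y:=\sup_u\E[Z(u)].
\end{equation}
A control may also use random numbers that are independent of the model.
Conditioning on them shows that this does not increase $Y$.

\begin{assumption}\label{ass:sim}
There is a $(\mathcal G_i)$-adapted sequence $(X_i)_{i\ge0}$ in a Polish space such that $X_0$ is deterministic and $\tau_i$ is a Borel function of $X_i$.
With $H_i:=(X_0,\ldots,X_i)$, the conditional law of $X_{i+1}$ given $\mathcal G_i$ is $P_i(H_i,\cdot)$, for Borel kernels $P_i$ from which we can sample.
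\end{assumption}

\begin{assumption}\label{ass:conc}
We have $Z(u)=z_\nu(H_{\nu+1},u_1,\ldots,u_\nu)$, where each $z_i$ is a Borel function with values in $[0,1]$, and $z_i(h,\cdot)$ is concave on $[0,1]^{id}$ for every $h$.
\end{assumption}

The Markovian setting of \cite{DLSV23} satisfies Assumption~\ref{ass:sim}.
In general, $X_{i+1}$ may contain the whole path of the market between $\tau_i$ and $\tau_{i+1}$, so that $H_{\nu+1}$ records everything up to time $T$.
Arrivals and prices may excite each other, but the kernels $P_i$ do not depend on the control.

One unit of \emph{work} is charged for a draw from $P_i(h,\cdot)$, an evaluation of the reward, a uniform random number, or an operation on real numbers (including $\exp$ and $\log$).
The dimension of $X$ therefore enters only through the cost of one draw or one evaluation.

\subsection{Main results}
\begin{theorem}\label{thm:upper}
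Let Assumptions~\ref{ass:sim} and~\ref{ass:conc} hold and let $\varepsilon\in(0,1)$.
Let $n\ge1$ satisfy $\PP(\nu>n)\le\varepsilon/2$, and put $N:=nd$.
After at most
\[
1+10\sqrt N\log(14N/\varepsilon)
\]
improvement steps, the algorithm of Section~\ref{sec:algs} yields a randomized control $u$ with $\E[Z(u)]\ge Y-\varepsilon$.
Computing its first $n$ decisions along one trajectory (later decisions are arbitrary) takes work at most
\begin{equation}\label{eq:work}
\exp\big(C\sqrt N\log^2(2N/\varepsilon)\big).
\end{equation}
For $\delta\in(0,1)$, an average over $\lceil\varepsilon^{-2}\log(2/\delta)\rceil$ independent trajectories gives a lower-biased estimate of $Y$ whose error is at most $2\varepsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:dual}.
\end{proof}

In the converse, the algorithm knows the law of $X$ and may evaluate the reward at any histories and decisions it likes.
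Only these evaluations are counted.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and any law of the arrival times satisfying \eqref{eq:tau}.
Let $n$ satisfy $\PP(\nu\ge n)\ge1/2$, and suppose that $N':=n\min(n,d)\ge4$.
There is a finite family of problems satisfying Assumptions~\ref{ass:sim} and~\ref{ass:conc}, with this arrival law, common kernels and piecewise linear rewards, for which the following holds.
Every randomized algorithm that makes fewer than
\[
2^{\lfloor\sqrt{N'}/(4\log_2N')\rfloor}
\]
evaluations of the reward misses $Y$ by more than $1/(5N')$, with probability at least $1/2$, on some member of the family.
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\begin{corollary}\label{cor:poisson}
Consider problems satisfying Assumptions~\ref{ass:sim} and~\ref{ass:conc}.
\begin{itemize}
\item[(i)] If the arrivals have an $\mathbb F$-intensity bounded by $\lambda$, then the work in Theorem~\ref{thm:upper} is at most
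\[
\exp\Big(C\sqrt{d\,(\lambda T+\log(2/\varepsilon))}\,\log^2\big(d(2+\lambda T)/\varepsilon\big)\Big).
\]
\item[(ii)] Let the arrivals be Poisson with rate $\lambda$, let $d\le\lambda T$, put $\Lambda:=d\lambda T$ and fix $a>1$.
The least worst-case work needed to estimate $Y$ within $\Lambda^{-a}$ with probability $2/3$ is $\exp(\Lambda^{1/2+o(1)})$ as $\Lambda\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{An integer-time problem with scalar decisions}
Fix $n$ and put $N=nd$.
We list the coordinates of $u_1,\ldots,u_n$ as $v_1,\ldots,v_N$ and let the agent choose them one at a time.
The history available at \emph{stage} $k$ is
\[
\xi_k:=H_{\lceil k/d\rceil},\qquad 1\le k\le N+1.
\]
Let $Q_k$ be the transition kernel from $\xi_k$ to $\xi_{k+1}$.
It is the identity unless $d$ divides $k$, and it can be sampled with at most one draw.
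The truncated reward
\[
F(\xi_{N+1},v_1,\ldots,v_N):=Z(u)1_{\{\nu\le n\}}
\]
is a Borel function with values in $[0,1]$ that is concave in $v$.
Define
\begin{equation}\label{eq:finite}
Y^{(n)}:=\sup\big\{\E[F(\xi_{N+1},v)]:\ v_k\in[0,1]\text{ is }\mathcal G_{\lceil k/d\rceil}\text{-measurable}\big\}.
\end{equation}
Since $0\le Z-F\le1_{\{\nu>n\}}$, we have
\begin{equation}\label{eq:trunc}
Y^{(n)}\le Y\le Y^{(n)}+\PP(\nu>n).
\end{equation}
The propositions in Sections~\ref{sec:PI} and~\ref{sec:algs} concern Problem~\eqref{eq:finite}.
They use only that $F$ is Borel, $[0,1]$-valued and concave in $v$.

A \emph{node} at stage $k$ is a tuple $x=(h,v_1,\ldots,v_{k-1})$, consisting of a value $h$ of $\xi_k$ and the earlier decisions.
For a bounded Borel function $g$ of the nodes at stage $k+1$, we write
\[
(\sP g)(x,v):=\int g(h',v_1,\ldots,v_{k-1},v)\,Q_k(h,\mathrm dh'),\qquad v\in[0,1].
\]

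\section{Optimal Control via Policy Improvement}\label{sec:PI}
\subsection{A regularized Bellman principle}
For an inverse temperature $\beta>0$, define
\begin{equation}\label{eq:soft}
A^\beta_{N+1}:=\beta F,\qquad
A^\beta_k(x):=\log\int_0^1\exp\big((\sP A^\beta_{k+1})(x,v)\big)\dd v,\qquad 1\le k\le N.
\end{equation}
These functions are Borel and take values in $[0,\beta]$.
The algorithm never computes them; they serve as the benchmark for our policies.
Concavity of the reward is used only through the following result.

\begin{proposition}\label{prop:concave}
For every node $x$ at a stage $k\le N$:
\begin{itemize}
\item[(i)] the function $v\mapsto(\sP A^\beta_{k+1})(x,v)$ is concave on $[0,1]$, for each $\beta>0$;
\item[(ii)] the function $\beta\mapsto A_k^\beta(x)+(N-k+1)\log\beta$ is concave on $(0,\infty)$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:concave}.
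\end{proof}

We divide $[0,1]$ into $M$ cells of equal length.
For a function $\varphi$ on $[0,1]$, let $\overline\varphi\in\R^M$ be the vector of its averages over the cells.
For $q\in\R^M$ and a probability vector $p\in\R^M$, put
\[
\ell(q):=\log\Big(\frac1M\sum_{c=1}^Me^{q_c}\Big),\qquad
s_c(q):=\frac{e^{q_c}}{\sum_{c'}e^{q_{c'}}},\qquad
\kappa(p):=\sum_{c=1}^Mp_c\log(Mp_c)\in[0,\log M].
\]
The function $\ell$ is nondecreasing and $1$-Lipschitz for the maximum norm $\|\cdot\|_\infty$.
We also need the Gibbs inequality and an elementary identity:
\begin{gather}
\langle p,q\rangle-\kappa(p)\le\ell(q),\quad\text{with equality for }p=s(q),\label{eq:gibbs}\\
\ell(q+\Delta)=\ell(q)+\log\sum_cs_c(q)e^{\Delta_c},\qquad\Delta\in\R^M.\label{eq:shift}
\end{gather}

\begin{lemma}\label{lem:oned}
Let $\varphi:[0,1]\to[0,\beta]$ be concave and let $a:=\log\int_0^1e^{\varphi(v)}\dd v$. Then:
\begin{itemize}
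\item[(i)] $\sup\varphi\le a+\log(1+\beta)$;
\item[(ii)] $\ell(\overline\varphi)\le a$;
\item[(iii)] $a\le\ell(\overline\varphi)+4(1+\beta)/M$, provided that $M\ge4(1+\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:concave}.
\end{proof}

\subsection{Cooling and improvement}
A \emph{policy} $\sigma$ acts as follows at a node $x$ of stage $k$.
Using fresh randomness, it draws a probability vector $p^k\in\R^M$ from a law that is a Borel function of $x$.
It then draws a cell from $p^k$, and chooses $v_k$ uniformly in that cell.
We allow $p^k$ to be random because it will be the result of a Monte Carlo computation.
The value and the regularized value of $\sigma$ are
\begin{equation}\label{eq:polvalue}
Y^\sigma:=\E^\sigma[F],\qquad
A_k^{\beta,\sigma}(x):=\E^\sigma_x\Big[\beta F-\sum_{l=k}^N\kappa(p^l)\Big],
\end{equation}
where $\E_x^\sigma$ refers to running $\sigma$ from $x$.
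If $q$ denotes the vector of cell averages of $(\sP A_{k+1}^{\beta,\sigma})(x,\cdot)$, then
\begin{equation}\label{eq:polrec}
A_k^{\beta,\sigma}(x)=\E\big[\langle p^k,q\rangle-\kappa(p^k)\big]\le\ell(q).
\end{equation}
Backward induction with Lemma~\ref{lem:oned}(ii) gives $A^{\beta,\sigma}_k\le A^\beta_k$, for every $\beta>0$ and every $M$.
We measure the quality of $\sigma$ by its worst gap over all stages and all nodes,
\[
D(\beta,\sigma):=\sup_{k,x}\big(A_k^\beta(x)-A_k^{\beta,\sigma}(x)\big)\ge0.
\]

\begin{proposition}[Cooling]\label{prop:cool}
For every policy $\sigma$, $\beta>0$ and $\gamma\in(0,1)$,
\[
D((1+\gamma)\beta,\sigma)\le2D(\beta,\sigma)+\frac{N\gamma^2}{1-\gamma^2}.
\]
\end{proposition}
\begin{proof}
Fix a node $x$ at a stage $k\le N$, and put $g(b):=A_k^b(x)-A_k^{b,\sigma}(x)\ge0$.
By \eqref{eq:polvalue}, $A_k^{b,\sigma}(x)$ is affine in $b$.
Hence $g(b)+(N-k+1)\log b$ is concave by Proposition~\ref{prop:concave}(ii), and
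\[
g((1+\gamma)\beta)+g((1-\gamma)\beta)\le2g(\beta)-N\log(1-\gamma^2).
\]
Drop the second term on the left and use $-\log(1-y)\le y/(1-y)$.
\end{proof}

We call a policy $\widehat\sigma$ a \emph{$(\beta,\eta)$-improvement} of $\sigma$ if, at each node $x$ of each stage $k$, it uses $p^k=s(\widehat q)$ for a random vector $\widehat q$ with
\begin{equation}\label{eq:improve}
\E\|\widehat q-q\|_\infty\le\eta,\qquad q:=\overline{(\sP A^{\beta,\sigma}_{k+1})(x,\cdot)}.
\end{equation}

\begin{proposition}[Improvement]\label{prop:improve}
Suppose that $D(\beta,\sigma)\le\delta\le1$ and $M\ge4(1+\beta)$.
Every $(\beta,\eta)$-improvement $\widehat\sigma$ of $\sigma$ satisfies
\[
D(\beta,\widehat\sigma)\le\delta^2+N\Big(6\eta+\frac{4(1+\beta)}M\Big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:improve} for details.
The loss of $\widehat\sigma$ at one stage is bounded by the conditional variance of the gap of $\sigma$ at the next stage.
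Along the trajectories of $\widehat\sigma$, that gap is nearly a supermartingale with values in $[0,\delta]$, so the variances telescope.
\end{proof}

Bounding the stages separately would give $N\delta^2$ in place of $\delta^2$.
That would force $\gamma$ to be of order $1/N$, and nothing would be gained over backward induction.
The remaining factor $N$ multiplies only the sampling and discretization errors, which can be made small at polynomial cost.

\section{Simulation-Based Primal and Dual Methods}\label{sec:algs}
\subsection{Policy improvement, pseudo-algorithm}
Let $\varepsilon\in(0,1)$ be the tolerance for Problem~\eqref{eq:finite}. Set
\begin{gather*}
\gamma:=\frac1{4\sqrt N},\qquad
\beta_j:=\frac{(1+\gamma)^j}{12},\qquad
J:=\min\{j:\beta_j\ge(2N/\varepsilon)^2\},\\
M:=\lceil400N(1+\beta_J)\rceil,\qquad
R:=\beta_J+N\log M,\qquad
K:=\lceil M(600NR)^2\rceil.
\end{gather*}
The initial policy $\sigma^{(0)}$ always uses the uniform probability vector.
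For $1\le j\le J$, the policy $\sigma^{(j)}$ takes its decision at a node $x=(h,v_1,\ldots,v_{k-1})$ as follows.
\begin{itemize}
\item[(i)] For each cell $c$, simulate $K$ independent sub-trajectories.
In each, draw $v_k$ uniformly from cell $c$, draw the next history from $Q_k(h,\cdot)$, and follow $\sigma^{(j-1)}$ at stages $k+1,\ldots,N$.
\item[(ii)] Give each sub-trajectory the score $\beta_jF-\sum_{l=k+1}^N\kappa(p^l)$, where the $p^l$ are the vectors that $\sigma^{(j-1)}$ used on it.
Let $\widehat q_c$ be the average of the $K$ scores for cell $c$.
\item[(iii)] Put $p^k:=s(\widehat q)$, draw a cell from $p^k$, and choose $v_k$ uniformly in that cell.
\end{itemize}
Every call uses fresh random numbers, so each $\sigma^{(j)}$ is a policy in the sense of Section~\ref{sec:PI}.

\begin{proposition}\label{prop:algo}
We have $D(\beta_j,\sigma^{(j)})\le1/12$ for $0\le j\le J$, and $J\le1+10\sqrt N\log(7N/\varepsilon)$.
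One trajectory of $\sigma^{(J)}$ takes work at most $\exp(C\sqrt N\log^2(2N/\varepsilon))$.
\end{proposition}
\begin{proof}
For $j=0$, the bound on $D$ follows from $A^{\beta_0}_k\le\beta_0=1/12$ and $A_k^{\beta_0,\sigma^{(0)}}\ge0$.
If it holds for $j-1$, then Proposition~\ref{prop:cool} gives
\[
D(\beta_j,\sigma^{(j-1)})\le\tfrac16+\tfrac1{15}\le\tfrac14.
\]
The scores in step~(ii) lie in an interval of length $R$.
For cell $c$ their mean is the number $q_c$ in \eqref{eq:improve}, with $\beta=\beta_j$ and $\sigma=\sigma^{(j-1)}$.
Therefore
\[
\E\|\widehat q-q\|_\infty\le\Big(\sum_c\Var(\widehat q_c)\Big)^{1/2}\le\Big(\frac{MR^2}K\Big)^{1/2}\le\frac1{600N}.
\]
Proposition~\ref{prop:improve} now yields $D(\beta_j,\sigma^{(j)})\le\frac1{16}+\frac1{100}+\frac1{100}\le\frac1{12}$.

The bound on $J$ follows from $\log(1+\gamma)\ge\gamma/(1+\gamma)\ge1/(5\sqrt N)$ and $12(2N/\varepsilon)^2\le(7N/\varepsilon)^2$.
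Finally, let $w_j\ge1$ bound the work of following $\sigma^{(j)}$ from any node to the end and computing the score.
We may take $w_0=CN$ and $w_j=CNMKw_{j-1}$.
Since $\beta_J\le2(2N/\varepsilon)^2$, we have $NMK\le(2N/\varepsilon)^C$, and the claim follows.
\end{proof}

\begin{remark}
If the recursion is carried out depth first, each level stores one trajectory and $M$ running averages.
The number of states and real numbers held in memory is thus polynomial in $N$ and $1/\varepsilon$.
\end{remark}

\subsection{Duality}\label{sec:dual}
We prove that the last policy is nearly optimal by means of its Doob martingale.
Write $\sigma:=\sigma^{(J)}$, $\beta:=\beta_J$ and $\widehat A:=A^{\beta,\sigma}$.
For $v\in[0,1]^N$, put $x_k:=(\xi_k,v_1,\ldots,v_{k-1})$ and
\[
\mathcal M(v):=\frac1\beta\Big(\widehat A_1(x_1)-\E[\widehat A_1(x_1)]
+\sum_{k=1}^N\big(\widehat A_{k+1}(x_{k+1})-(\sP\widehat A_{k+1})(x_k,v_k)\big)\Big).
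\]
By Assumption~\ref{ass:sim}, $\E[\mathcal M(v)]=0$ for every control $v$ admitted in \eqref{eq:finite}.

\begin{proposition}\label{prop:dual}
On every trajectory,
\[
\sup_{v\in[0,1]^N}\big(F(\xi_{N+1},v)-\mathcal M(v)\big)\le Y^\sigma+\varepsilon.
\]
Consequently, $Y^\sigma\le Y^{(n)}\le Y^\sigma+\varepsilon$.
\end{proposition}
\begin{proof}
Since $\widehat A_{N+1}=\beta F$,
\[
\beta\big(F(\xi_{N+1},v)-\mathcal M(v)\big)
=\E[\widehat A_1(x_1)]+\sum_{k=1}^N\big((\sP\widehat A_{k+1})(x_k,v_k)-\widehat A_k(x_k)\big).
\]
The first term is at most $\beta Y^\sigma$, because $\kappa\ge0$.
By Proposition~\ref{prop:algo}, Proposition~\ref{prop:concave}(i) and Lemma~\ref{lem:oned}(i), each summand is at most
\[
(\sP A^\beta_{k+1})(x_k,v_k)-A^\beta_k(x_k)+\tfrac1{12}\le\log(1+\beta)+\tfrac1{12}\le2\sqrt\beta.
\]
As $2N/\sqrt\beta\le\varepsilon$, this proves the first claim.
For the second, insert an arbitrary control and take expectations.
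\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the algorithm with tolerance $\varepsilon/2$, and let $u$ follow $\sigma^{(J)}$ at the first $n$ opportunities.
By Proposition~\ref{prop:dual} and \eqref{eq:trunc},
\[
Y\ge\E[Z(u)]\ge Y^\sigma\ge Y^{(n)}-\varepsilon/2\ge Y-\varepsilon.
\]
Proposition~\ref{prop:algo} bounds the number of steps and the work.
The average of $F$ over independent trajectories has mean $Y^\sigma$, and Hoeffding's inequality gives the last assertion.
\end{proof}

\section{A Worst-Case Problem}\label{sec:lower}
We now construct the family in Theorem~\ref{thm:lower}.
The agent moves mass between sites and tries to track a moving target.
If she starts on the target she can follow it, and otherwise she is unlikely ever to reach it.
The reward discloses only the final position of the target, and we show that many final positions must be seen before anything is learned about the initial one.

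Let $m=2^b$ be the largest power of two with $m\le\sqrt{N'}$, and put
\[
r:=\lfloor m/(4b)\rfloor,\qquad L:=rb\le m/4.
\]
Since $m>\sqrt{N'}/2$ and $1\le b\le\frac12\log_2N'$, we have $r\ge\lfloor\sqrt{N'}/(4\log_2N')\rfloor$.
The sites are the elements of $\mathcal S:=\{0,1\}^b$, a vector space under addition modulo two.
There are $L$ \emph{rounds}, grouped into $r$ blocks of $b$ rounds.

\paragraph{Marks.}
In round $l$ a mark $c_l\in\mathcal S$ is revealed.
Given the past, it is uniform on the complement of the linear span of the earlier marks of the same block.
Thus $c_l\ne0$, no value has conditional probability above $2/m$, and the marks of each block form a basis of $\mathcal S$.
The marks are independent of the arrival times, and $\mathbb F$ is generated by the marked arrivals.

\paragraph{Decisions.}
A round consists of $\lceil m/d\rceil$ consecutive opportunities, the first of which carries the mark.
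The first $m$ scalar decisions of round $l$ form a vector $y_l\in[0,1]^{\mathcal S}$, and all other decisions are ignored.
The rounds fit into $n$ opportunities, because $m^2\le nd$ and $m\le n$ imply $L\lceil m/d\rceil\le m^2/(4d)+m/4\le n$.
Let $y_0$ be the indicator of the site $0$.

\paragraph{Rewards.}
A member of the family is specified by a site $\theta_0$ and a table of bits $\chi(c_1,\ldots,c_l)\in\{0,1\}$, one for each possible sequence of marks of length $l\in\{1,\ldots,L\}$.
The target moves according to
\begin{equation}\label{eq:target}
\theta_l:=\theta_{l-1}+\chi(c_1,\ldots,c_l)\,c_l.
\end{equation}
The mark $c_l$ splits $\mathcal S$ into $m/2$ pairs $\{a,a+c_l\}$.
Mass moves freely within a pair, and creating mass is penalized:
\[
\Pi_l:=\sum_{\{a,a+c_l\}}\big(y_l(a)+y_l(a+c_l)-y_{l-1}(a)-y_{l-1}(a+c_l)\big)^+,\qquad
G:=y_L(\theta_L)-\sum_{l=1}^L\Pi_l.
\]
The function $G$ is concave and piecewise linear in the decisions, with values in $[-Lm,1]$.
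Hence
\[
Z:=\frac{G+Lm}{1+Lm}\,1_{\{\nu\ge n\}}
\]
satisfies Assumption~\ref{ass:conc}.

\begin{lemma}\label{lem:gap}
For every table $\chi$, we have $Y=\PP(\nu\ge n)$ if $\theta_0=0$, and $Y\le\PP(\nu\ge n)-1/(2N')$ if $\theta_0\ne0$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let the entries of $\chi$ be independent fair bits.
For any set of fewer than $2^r$ complete sequences of marks, the joint law of the corresponding final positions $\theta_L$ does not depend on $\theta_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower} for both lemmas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\chi$ as in Lemma~\ref{lem:hide}.
An evaluation of the reward can be answered from the value of $\theta_L$ at one sequence of marks, so we may suppose that the algorithm receives that value.
Condition on its random numbers, including its draws from the common kernels.
Its queries are then determined by the previous answers.
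The probability of a given list of answers is therefore the probability that a fixed set of fewer than $2^r$ sequences has prescribed final positions.
By Lemma~\ref{lem:hide}, the law of the output $\widehat Y$ does not depend on $\theta_0$.

Put $y^*:=\PP(\nu\ge n)-1/(4N')$.
One of the events $\{\widehat Y\le y^*\}$ and $\{\widehat Y>y^*\}$ has probability at least $1/2$.
By Lemma~\ref{lem:gap}, the error is at least $1/(4N')$ on the first event if $\theta_0=0$, and on the second if $\theta_0\ne0$.
Choose $\theta_0$ accordingly.
The probability of such an error, averaged over $\chi$, is then at least $1/2$, so the same holds for some fixed $\chi$.
\end{proof}

\begin{remark}
An $\varepsilon$-optimal policy gives an estimate of $Y$ within $2\varepsilon$, with probability $2/3$, after $O(\varepsilon^{-2})$ runs.
Up to a polynomial factor, the bound of Theorem~\ref{thm:lower} therefore also applies to running a $1/(10N')$-optimal policy.
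If each level of nesting multiplies the work by a factor polynomial in $N'$, then $\Omega(\sqrt{N'}/\log^2N')$ levels are needed.
\end{remark}

\section{Applications}\label{sec:appl}
Since the exponent in \eqref{eq:work} is polylogarithmic in $1/\varepsilon$, rescaling the reward by a polynomial factor changes it only by a constant factor.
This lets us replace boundedness by a moment condition of the type used in \cite{DLSV23}, and impose constraints by exact penalties.

\begin{corollary}\label{cor:unbounded}
Let Assumptions~\ref{ass:sim} and~\ref{ass:conc} hold, except that the $z_i$ are real-valued.
Suppose that $\sup_u|Z(u)|\le\Xi$, where $\Xi$ can be evaluated from $H_{\nu+1}$ at unit cost and $\E[\Xi^\alpha]\le B^\alpha$ for some $\alpha>1$.
Let $0<\varepsilon<B$, let $n\ge1$ satisfy $\PP(\nu>n)\le(\varepsilon/(8B))^{\alpha/(\alpha-1)}$, and put $N=nd$.
Then an $\varepsilon$-optimal control can be computed along one trajectory with work at most $\exp(C_\alpha\sqrt N\log^2(2NB/\varepsilon))$, where $C_\alpha$ depends only on $\alpha$.
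\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{example}[Hedging in an illiquid market]\upshape
In the spirit of \cite{RZ02,PT08}, an agent can trade $d$ assets with prices $S$ only at the times $\tau_i$.
She holds positions $\phi_i$ in a fixed box, starting from $\phi_0=0$.
She pays convex, possibly state-dependent, transaction costs $g_i$, and owes a path-dependent claim $\Gamma$ at time $T$.
For a concave nondecreasing utility $U:\R\to\R$, the reward
\[
U\Big(\sum_{i=1}^{\nu}\big(\langle\phi_i,S_{\tau_{i+1}\wedge T}-S_{\tau_i}\rangle-g_i(\phi_i-\phi_{i-1})\big)-\Gamma\Big)
\]
is concave in the positions.
Corollary~\ref{cor:unbounded} applies whenever the market can be simulated and the moment condition holds.
The prices may have stochastic volatility, and their jumps and the trading times may form a mutually exciting process as in \cite{DLSV23}.
\end{example}

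\begin{example}[Selling several inventories]\upshape
Let $u_i\in[0,1]^d$ be the quantities of $d$ goods sold to the $i$-th buyer, subject to $\sum_{i\le\nu}u_i\le I$ coordinatewise, where $I\in\R_+^d$.
Let $Z$ be concave and $L_0$-Lipschitz in $u$ for the $\ell^1$-norm on the whole cube.
Then
\[
\widetilde Z(u):=Z(u)-L_0\Big\|\Big(\sum_{i\le\nu}u_i-I\Big)^+\Big\|_1
\]
is concave and agrees with $Z$ on feasible controls.
Cutting off the sales of a good when its stock runs out turns any control $u$ into a feasible control $u'$ with $Z(u')\ge\widetilde Z(u)$.
It therefore suffices to solve the unconstrained problem for $\widetilde Z$.
If $|Z|\le\Xi$, then Corollary~\ref{cor:unbounded} applies to $\widetilde Z$ as soon as $\Xi+L_0d\nu$ has a finite moment of some order $\alpha>1$.
\end{example}

\section{Conclusion}\label{sec:con}
We have studied control problems with randomly arriving opportunities, an uncontrolled underlying process and a bounded concave reward.
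With $n$ opportunities, $d\le n$ decision variables at each, and polynomially small accuracy of order at most $1/(nd)$, the logarithm of the worst-case simulation cost is $\sqrt{nd}$ up to logarithmic factors.
Policy improvement attains this rate once it is regularized and the regularization is removed gradually.

The rewards in our lower bound couple about $\sqrt{nd}$ consecutive scalar decisions.
The bound therefore does not exclude faster methods when past decisions act through a low-dimensional state, or when the accuracy is fixed.
Our upper bound does not cover decisions that change the law of later arrivals.

\appendix
\section{Proofs}
\subsection{Concavity}\label{app:concave}
We use Pr\'ekopa's theorem (\cite{P73}): if $f:\R^a\times\R\to[0,\infty)$ is log-concave and $g(w):=\int f(w,z)\dd z$ is finite for all $w$, then $g$ is log-concave.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:concave}]
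Consider the convex cones $\mathcal C_k:=\{(\beta,y):\beta>0,\ y\in[0,\beta]^{k-1}\}$, and define
\[
\Psi_k(h;\beta,y):=A_k^\beta(h,y/\beta)+(N-k+1)\log\beta,\qquad(\beta,y)\in\mathcal C_k.
\]
We show by backward induction that $\Psi_k(h;\cdot)$ is concave on $\mathcal C_k$ for every $h$.
For $k=N+1$ it equals $\beta F(h,y/\beta)$, the perspective of a concave function.

Suppose that the claim holds for $k+1$.
The kernel $Q_k$ does not depend on the decisions, so
\[
\Phi(\beta,y,z):=\int\Psi_{k+1}(h';\beta,y,z)\,Q_k(h,\mathrm dh')
=(\sP A^\beta_{k+1})\big((h,y/\beta),z/\beta\big)+(N-k)\log\beta
\]
is concave on $\mathcal C_{k+1}$.
Fixing $\beta$ and $y$ gives~(i).
The function $e^\Phi$, extended by zero outside $\mathcal C_{k+1}$, is log-concave.
Substituting $z=\beta v$ and using \eqref{eq:soft}, we obtain
\[
\int_0^\beta e^{\Phi(\beta,y,z)}\dd z
=\beta^{N-k+1}\exp\big(A_k^\beta(h,y/\beta)\big)
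=\exp\big(\Psi_k(h;\beta,y)\big).
\]
Pr\'ekopa's theorem completes the induction.
Restricting $\Psi_k$ to the ray $y=\beta(v_1,\ldots,v_{k-1})$ gives~(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
Ad (i): Fix $v_0\in[0,1]$.
By concavity and $0\le\varphi\le\beta$, the values of $\varphi$ at $(1-t)v_0$ and at $(1-t)v_0+t$ are at least $(1-t)\varphi(v_0)\ge\varphi(v_0)-t\beta$, for $t\in[0,1]$.
Integrating separately over $[0,v_0]$ and $[v_0,1]$ gives
\[
e^a\ge e^{\varphi(v_0)}\int_0^1e^{-t\beta}\dd t=e^{\varphi(v_0)}\frac{1-e^{-\beta}}\beta\ge\frac{e^{\varphi(v_0)}}{1+\beta}.
\]

Ad (ii): Apply Jensen's inequality on each cell.

Ad (iii): The function $e^\varphi$ is unimodal, so its oscillations over the cells sum to at most $2\sup e^\varphi$.
By (i), this is at most $2(1+\beta)e^a$.
Since $\exp(\overline\varphi_c)$ is at least the infimum of $e^\varphi$ over cell $c$,
\[
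e^{\ell(\overline\varphi)}\ge e^a\big(1-2(1+\beta)/M\big).
\]
Now use $-\log(1-y)\le2y$ for $0\le y\le1/2$.
\end{proof}

\subsection{Policy improvement}\label{app:improve}
\begin{proof}[Proof of Proposition~\ref{prop:improve}]
We drop the superscript $\beta$, and put $\zeta:=4(1+\beta)/M$ and $D_k:=A_k-A_k^\sigma\in[0,\delta]$.
Fix a node $x$ at a stage $k\le N$.
Let $q$ and $\widehat q$ be as in \eqref{eq:improve}, and set
\[
q^*:=\overline{(\sP A_{k+1})(x,\cdot)},\qquad
\Delta:=q^*-q\in[0,\delta]^M,\qquad
p:=s(\widehat q),\qquad
\omega:=\|\widehat q-q\|_\infty.
\]
Let $x'$ be the next node under $\widehat\sigma$.
Given $p$ and the chosen cell $c$, the mean of $D_{k+1}(x')$ is $\Delta_c$.

\emph{Step 1: The old gap is nearly a supermartingale under $\widehat\sigma$.}
By Lemma~\ref{lem:oned}(ii), \eqref{eq:polrec}, \eqref{eq:shift} and Jensen's inequality,
\[
D_k(x)\ge\ell(q^*)-\ell(q)\ge\ell(\widehat q+\Delta)-\ell(\widehat q)-2\omega
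=\log\sum_cp_ce^{\Delta_c}-2\omega\ge\langle p,\Delta\rangle-2\omega.
\]
Taking expectations gives
\begin{equation}\label{eq:super}
\E[D_{k+1}(x')]\le D_k(x)+2\eta.
\end{equation}

\emph{Step 2: The local loss is bounded by a variance.}
Define the local loss of $\widehat\sigma$ by
\[
\rho_k(x):=A_k(x)-\E\big[\langle p,q^*\rangle-\kappa(p)\big].
\]
By Proposition~\ref{prop:concave}(i), Lemma~\ref{lem:oned}(iii) and \eqref{eq:shift},
\[
A_k(x)\le\ell(q^*)+\zeta\le\ell(\widehat q)+\log\sum_cp_ce^{\Delta_c}+\omega+\zeta.
\]
By the equality case of \eqref{eq:gibbs},
\[
\langle p,q^*\rangle-\kappa(p)\ge\ell(\widehat q)+\langle p,\Delta\rangle-\omega.
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
\[
\log\sum_cp_ce^{\Delta_c}-\langle p,\Delta\rangle\le\sum_cp_c\big(\Delta_c-\langle p,\Delta\rangle\big)^2.
\]
By the law of total variance, the expectation of the right-hand side is at most $\Var(D_{k+1}(x'))$.
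Hence
\begin{equation}\label{eq:local}
\rho_k(x)\le\Var(D_{k+1}(x'))+2\eta+\zeta.
\end{equation}

\emph{Step 3: The variances telescope.}
Put $W_k:=\delta-D_k\in[0,\delta]$ and $\mu:=\E[W_{k+1}(x')]$.
By \eqref{eq:super}, $W_k(x)-\mu\le2\eta$, and so $W_k(x)^2-\mu^2\le4\eta$.
Therefore
\[
\Var(D_{k+1}(x'))=\E[W_{k+1}(x')^2]-\mu^2\le\E[W_{k+1}(x')^2]-W_k(x)^2+4\eta.
\]
Together with \eqref{eq:local}, this yields
\begin{equation}\label{eq:telescope}
\rho_k(x)\le\E[W_{k+1}(x')^2]-W_k(x)^2+6\eta+\zeta.
\end{equation}
By \eqref{eq:polrec} for $\widehat\sigma$, the new gap $\widehat D_k:=A_k-A_k^{\widehat\sigma}$ satisfies $\widehat D_k(x)=\rho_k(x)+\E[\widehat D_{k+1}(x')]$, with $\widehat D_{N+1}=0$.
Summing \eqref{eq:telescope} along the trajectory of $\widehat\sigma$ from $x$ gives
\[
\widehat D_k(x)\le\E_x^{\widehat\sigma}[W_{N+1}^2]-W_k(x)^2+N(6\eta+\zeta)\le\delta^2+N(6\eta+\zeta),
\]
as claimed.
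\end{proof}

\subsection{The worst-case problem}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For a given member of the family, $\theta_l$ is a function of $c_1,\ldots,c_l$.
If $\theta_0=0$, the agent may thus take $y_l$ to be the indicator of $\theta_l$.
Then every $\Pi_l$ vanishes, and $G$ attains its maximum $1$.

Let $\theta_0\ne0$ and fix a control.
Condition on the entire sequence of arrival times, on the event $\{\nu\ge n\}$.
This leaves the law of the marks unchanged, and makes $y_l$ a function of $c_1,\ldots,c_l$.
Put $w_l:=2(L-l)/m\in[0,1/2]$ and
\[
V_l:=y_l(\theta_l)+w_l\sum_{a\ne\theta_l}y_l(a).
\]
In round $l$, the pair $\{\theta_{l-1},\theta_{l-1}+c_l\}$ contains $\theta_l$, and contributes at most its total $y_l$-mass to $V_l$.
Every other pair contributes $w_l$ times its mass.
The $y_l$-mass of a pair exceeds its $y_{l-1}$-mass by at most the corresponding term of $\Pi_l$.
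Hence
\[
V_l-\Pi_l\le y_{l-1}(\theta_{l-1})+y_{l-1}(\theta_{l-1}+c_l)+w_l\sum_{a\ne\theta_{l-1}}y_{l-1}(a).
\]
Given $c_1,\ldots,c_{l-1}$, the middle term has mean at most $(2/m)\sum_{a\ne\theta_{l-1}}y_{l-1}(a)$.
Thus $\E[V_l-\Pi_l]\le\E[V_{l-1}]$.
Since $V_L=y_L(\theta_L)$ and $V_0=w_0\le1/2$, we get $\E[G]\le1/2$.
Removing the conditioning, and using $Lm\le N'/4$ and $N'\ge4$, we conclude that
\[
\PP(\nu\ge n)-\E[Z]\ge\frac{\PP(\nu\ge n)}{2(1+Lm)}\ge\frac1{N'+4}\ge\frac1{2N'}
\]
for every control.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
View the sequences of marks as a tree, whose leaves are the complete sequences.
Take a vertex $\pi$ at a block boundary, with $j$ blocks remaining.
Place the target at an arbitrary site $\theta$ at $\pi$, and define its positions below $\pi$ by \eqref{eq:target}.
We claim that, for any set of fewer than $2^j$ leaves below $\pi$, the joint law of their positions does not depend on $\theta$.
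The lemma is the case $j=r$.

For $j=0$ the set is empty.
Let $j\ge1$, and consider the descendants of $\pi$ at the next block boundary.
Call such a vertex \emph{heavy} if at least $2^{j-1}$ of the chosen leaves lie at or below it, and \emph{light} otherwise.
At most one vertex is heavy.

Condition on the bits of the current block, which determine the positions at these vertices.
The subtrees below different vertices use disjoint sets of the remaining bits, and so are conditionally independent.
By induction, the law of the chosen leaves below a light vertex does not depend on the position at that vertex.
The conditional joint law of all chosen leaves therefore depends only on the position at the heavy vertex, if there is one.
That position is $\theta+\sum_{i=1}^b\chi_ic^{(i)}$, where $c^{(1)},\ldots,c^{(b)}$ are the marks leading to it and the $\chi_i$ are independent fair bits.
These marks form a basis of $\mathcal S$, so the position is uniform on $\mathcal S$ for every $\theta$.
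\end{proof}

\subsection{The corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
Ad (i): Let $\nu_t$ count the arrivals up to time $t$, with intensity $\lambda_t\le\lambda$.
The process $\exp(\nu_t-(e-1)\int_0^t\lambda_s\dd s)$ is a nonnegative local martingale, so $\E[e^\nu]\le e^{2\lambda T}$.
By Markov's inequality, Theorem~\ref{thm:upper} applies with $n=\lceil2\lambda T+\log(2/\varepsilon)\rceil$.

Ad (ii): The upper bound follows from~(i) and the last part of Theorem~\ref{thm:upper}.
For the lower bound, note that $\lambda T\ge\sqrt\Lambda\to\infty$, and take $n=\lceil\lambda T/2\rceil$.
For $\lambda T\ge8$, Chebyshev's inequality gives $\PP(\nu\ge n)\ge1/2$, and we have $\Lambda/4\le N'\le\Lambda$.
Since $a>1$, eventually $\Lambda^{-a}\le1/(5N')$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
Let $R_0:=B(8B/\varepsilon)^{1/(\alpha-1)}$.
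Then $\E[\Xi1_{\{\Xi>R_0\}}]\le B^\alpha R_0^{1-\alpha}=\varepsilon/8$, and H\"older's inequality gives $\E[\Xi1_{\{\nu>n\}}]\le\varepsilon/8$.
Replacing $Z$ by $Z':=Z1_{\{\Xi\le R_0,\,\nu\le n\}}$ thus changes the expected reward of every control by at most $\varepsilon/4$.
The function $F:=(Z'+R_0)/(2R_0)$ depends only on $H_{n+1}$ and the first $n$ decisions, takes values in $[0,1]$, and is concave in the decisions.
Apply Propositions~\ref{prop:algo} and~\ref{prop:dual} to $F$ with tolerance $\varepsilon/(4R_0)$.
The resulting control is $\varepsilon/2$-optimal for $Z'$, and hence $\varepsilon$-optimal for $Z$.
The bound on the work follows from $\log(8NR_0/\varepsilon)\le C_\alpha\log(2NB/\varepsilon)$.
\end{proof}

\end{document}
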